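# A SHORT PROOF OF HALL'S CENTRAL LIMIT THEOREM FOR INTEGRATED SQUARE ERROR IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Hall showed that the weighted integrated square error of a kernel regression estimator on $\mathbb R^p$, centered at its conditional mean, is asymptotically normal and asymptotically independent of the design. We give an elementary proof under his assumptions. These include a compactly supported kernel, smoothness of the design density and regression function, a fourth moment condition, and window sizes satisfying only $h\to0$ and $nh^p\to\infty$. The law of large numbers which identifies the variance also yields normality, when applied to the cells of a fixed finite partition. No limit theorem for martingales, $U$-statistics or quadratic forms is used.

*AMS subject classifications.* Primary 62G20, 62G08; secondary 60F05.

*Key words and phrases.* Bonami's inequality, central limit theorem, integrated square error, kernel regression.

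## 1. Introduction.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathbb R^p\times\mathbb R$. Given a density $K$ and a window size $h=h(n)$, put $K_i(x)=h^{-p}K\{(x-X_i)/h\}$. The kernel estimators of the density of $X$ and of $\mu(x)=E(Y\mid X=x)$ are

$$
\hat f_n(x)=n^{-1}\sum_{i=1}^nK_i(x),\qquad \hat\mu_n(x)=n^{-1}\sum_{i=1}^nY_iK_i(x)\big/\hat f_n(x),
$$

with $0/0=1$. We study the integrated square error

$$
I_n=\int_A\{\hat\mu_n(x)-\mu(x)\}^2\hat f_n^2(x)v_n(x)\,dx,
$$

in which the weight $v_n$ may depend on the $X$-sample. The basic result is Theorem 1 of Hall (1984a), from which the other theorems of that paper are derived. It asserts that $I_n$, centered at its conditional mean and suitably scaled, has a normal limit which is asymptotically independent of the $X$-sample.

Given the $X$-sample, $I_n$ is a polynomial of degree two in the errors $Y_i-\mu(X_i)$. Hall applies a martingale central limit theorem to the quadratic part, and adapts an argument of Eagleson (1975) to obtain asymptotic independence. He applies the Lindeberg–Feller theorem to the linear part. When the two parts are of the same order, both arguments have to be reworked for linear combinations.

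Our proof extracts the whole theorem from the calculation of the conditional variance. We make that calculation with an arbitrary function $\phi$ in place of the error variance $\sigma^2$. This costs nothing extra, since its main step is just the $L^2$ consistency of a kernel estimator. We then cut $\mathbb R^p$ into finitely many slabs, not depending on $n$, and make three choices of $\phi$.

(i) The choice $\phi=\sigma^2$ gives the asymptotic variance.

(ii) Restricting $\sigma^2$ to each slab shows that the variances contributed by the separate slabs add up, in the limit, to the whole. Interactions between slabs are therefore negligible, and a sum of conditionally independent variables remains.

(iii) Using the square root of the conditional fourth moment in place of $\sigma^2$ bounds the Lyapunov ratio of this sum.

Thus normality is proved once, for the linear and quadratic parts together and for all window sizes. Asymptotic independence is a by-product, because the argument is conditional on the $X$-sample. The only probabilistic limit theorems we need are the weak law of large numbers and the continuity theorem for characteristic functions. The results are stated in Section 2 and proved in Section 3.

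Before Hall's work, Konakov (1977) had treated $p=1$ and a narrow range of window sizes. Later work on statistics of this kind, such as Härdle and Mammen (1993) and Tenreiro (1997), commonly relies on limit theorems for degenerate $U$-statistics or quadratic forms. For such theorems see Hall (1984b), de Jong (1987) and Döbler and Peccati (2017). Besides the variance calculation, that route requires the general theorem and a verification of its hypotheses, usually by estimating fourfold cyclic products of kernels or a largest eigenvalue. Both of these further requirements disappear here.

The reduction of a quadratic form to independent blocks goes back at least to Whittle (1964). The closest argument known to us is that of Robins, Li, Tchetgen Tchetgen and van der Vaart (2016), who partition the design space, condition on the cell labels and apply Lyapunov's theorem. They treat the case where the quadratic part dominates, using partitions which vary with $n$ and a moment inequality for $U$-statistics. Our simplification lies in keeping the partition fixed, so that (i)–(iii) become instances of one lemma. The moment inequality used in (iii) is a form of Bonami's (1970), and we include its familiar inductive proof; see O'Donnell (2014, Section 9.1). The initial expansion of $I_n$ and the Taylor expansion of the bias follow Hall (1984a).

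## 2. Results.

Let $A\subseteq\mathbb R^p$ be a rectangle, bounded or not, and let $A^\varepsilon$ be its open $\varepsilon$-neighbourhood for some $\varepsilon>0$. The kernel $K$ is a bounded, compactly supported density with

$$
\int z^{(i)}K(z)\,dz=0,\qquad \int z^{(i)}z^{(j)}K(z)\,dz=k\delta_{ij},\qquad 1\le i,j\le p.
$$

Write $\sigma^2(x)$ and $\mu_4(x)$ for the second and fourth central moments of $Y$ given $X=x$. Our conditions on $(X,Y)$ refer only to $A^\varepsilon$. On that set, $X$ has a density $f$; the first derivatives of $f$, and the first and second derivatives of $\mu$, are bounded and uniformly continuous; $\sigma^2$ is bounded; and

$$
\int_{A^\varepsilon}\mu_4(x)f(x)\,dx<\infty. \tag{2.1}
$$

The weight $v_n(x)$ is a measurable function of $(x,X_1,\dots,X_n)$, and for some bounded, nonnegative, nonrandom measurable function $v$,

$$
\delta_n\equiv\sup_{x\in A}|v_n(x)-v(x)|\to0\quad\text{in probability}. \tag{2.2}
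$$

These are Hall's conditions, except that he assumes uniform convergence in probability of $v_n/v$ to 1, which implies (2.2).

Put $\gamma=k(\nabla f\cdot\nabla\mu+\tfrac12f\Delta\mu)$, where $\Delta$ is the Laplacian, and

$$
\rho(u)=\int K(z)K(z+u)\,dz,\qquad \kappa=\int\rho^2,
$$

$$
\alpha_1=2\kappa\int_A\sigma^4f^2v^2,\qquad \alpha_2=4\int_A\sigma^2f\gamma^2v^2.
$$

Like Hall, we suppose that $\alpha_1\alpha_2>0$. (The factor $f$ in $\alpha_2$ is missing from the display before his Theorem 1. It appears, correctly, in his formula (3.22), where the constant is computed.) Finally, let

$$
s_n^2=n^{-2}h^{-p}\alpha_1+n^{-1}h^4\alpha_2,\qquad
g_n(x)=n^{-1}\sum_{i=1}^n\{\mu(X_i)-\mu(x)\}K_i(x).
$$

**THEOREM 1** (Hall). *Assume the conditions above, and let $h\to0$ and $nh^p\to\infty$. Define $N_n$ by*

$$
I_n=n^{-2}\sum_{i=1}^n\sigma^2(X_i)\int_AK_i^2v_n+\int_Ag_n^2v_n+s_nN_n. \tag{2.3}
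$$

*Then $N_n$ is asymptotically $N(0,1)$ and asymptotically independent of the $X$-sample. That is, if $\Phi$ is the standard normal distribution function and each $H_n$ is an event determined by $X_1,\dots,X_n$, then*

$$
\sup_x|P(H_n;\,N_n\le x)-P(H_n)\Phi(x)|\to0. \tag{2.4}
$$

Hall's law of large numbers, and his central limit theorem for $I_n-EI_n$, follow quickly. We record them with his numbering. His additional assumption that $v$ be uniformly continuous is not needed.

**THEOREM 2.** *Add to the conditions of Theorem 1 that $\int_Av<\infty$, and that $v_n=\{1+o_p(1)\}v$ uniformly on $A$. Then*

$$
I_n=(nh^p)^{-1}\int_A\sigma^2fv\cdot\int K^2+h^4\int_A\gamma^2v+o_p\{(nh^p)^{-1}+h^4\}.
$$

**THEOREM 3.** *Add to the conditions of Theorem 1 that $v_n=v$. Then (2.4) also holds with $(I_n-EI_n)/s_n$ in place of $N_n$.*

Hall's fourth theorem is deduced from Theorem 1 by expanding $\hat f_n^{-2}$, and we do not revisit that deduction.

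## 3. Proofs.

Conditional expectation given the $X$-sample is written $E'$, and $C$ stands for constants not depending on $n$. Take $n$ so large that $K_i$ vanishes on $A$ whenever $X_i\notin A^\varepsilon$. Let $e_i=Y_i-\mu(X_i)$ if $X_i\in A^\varepsilon$, and $e_i=0$ otherwise. Set $f,\sigma^2,\mu_4$ equal to zero outside $A^\varepsilon$, and $v,v_n,\gamma$ equal to zero outside $A$. Put

$$
r_n^2=ns_n^2=(nh^p)^{-1}\alpha_1+h^4\alpha_2.
$$

Replacing $v_n$ by $v$ when $\delta_n>1$ alters $N_n$ only with probability tending to zero. We may therefore assume that $\delta_n\le1$, so that $|v_n|\le C$.

Two facts will be used repeatedly. First, $f$ is bounded, and hence so is $\gamma$. Indeed, each point of $A^\varepsilon$ lies in a ball of radius $\varepsilon$ inside $A^\varepsilon$, on which $|\nabla f|\le C$ and the integral of $f$ is at most 1. Secondly, if $G$ is integrable and $\psi$ is bounded and measurable, then

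$$
\int|G(x)|\,|\psi(x+y)-\psi(x)|\,dx\to0\quad\text{as }y\to0. \tag{3.1}
$$

This follows from continuity of translation in $L^1$, on approximating $G$ by bounded functions of compact support.

**PROOF OF THEOREM 1.** On $A$ we have $(\hat\mu_n-\mu)\hat f_n=n^{-1}\sum_ie_iK_i+g_n$. Define

$$
a_{ij}=\int_AK_iK_jv_n,\qquad b_i=\int_AK_ig_nv_n,
$$

and, for Borel sets $B\subseteq\mathbb R^p$,

$$
T_n(B)=2s_n^{-1}\Big\{n^{-2}\sum_{i<j:\ X_i,X_j\in B}a_{ij}e_ie_j+n^{-1}\sum_{i:\ X_i\in B}b_ie_i\Big\}.
$$

Expanding the square in $I_n$ gives

$$
N_n=T_n(\mathbb R^p)+s_n^{-1}n^{-2}\sum_ia_{ii}\{e_i^2-\sigma^2(X_i)\}.
$$

Given the $X$-sample, the $a_{ij}$ and $b_i$ are constants and the $e_i$ are independent with zero means. Since $|a_{ii}|\le Ch^{-p}$, condition (2.1) yields

$$
E\{N_n-T_n(\mathbb R^p)\}^2\le Cs_n^{-2}n^{-3}h^{-2p}\le C(nh^p)^{-1}\to0. \tag{3.2}
$$

The terms of $T_n(B)$ are conditionally orthogonal, so that

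$$
E'T_n^2(B)=V_n(\sigma^21_B), \tag{3.3}
$$

where, with $\phi_i=\phi(X_i)$,

$$
V_n(\phi)=4s_n^{-2}\Big\{n^{-4}\sum_{i<j}a_{ij}^2\phi_i\phi_j+n^{-2}\sum_ib_i^2\phi_i\Big\}.
$$

We shall evaluate $V_n$, show that it also controls fourth moments, and then partition the space.

*Step 1: Evaluation of $V_n$.* We begin with the usual estimate of bias.

**LEMMA 1.** *$E[\{g_n(x)-h^2\gamma(x)\}^2\mid X_i]=o(r_n^2)$, uniformly in $x\in A$, in $i$ and in the value of $X_i$.*

**PROOF.** Write $g_n=n^{-1}\sum_j\xi_j$, where $\xi_j(x)=\{\mu(X_j)-\mu(x)\}K_j(x)$. Expanding $\mu$ to second order and $f$ to first order, we obtain

$$
E\xi_j(x)=\int\{\mu(x-hz)-\mu(x)\}f(x-hz)K(z)\,dz=h^2\gamma(x)+o(h^2)
$$

uniformly on $A$. Also $|\xi_j|\le ChK_j\le Ch^{1-p}$ and $EK_j\le C$ on $A$, whence $E\xi_j^2\le Ch^{2-p}$. Given $X_i$, therefore, $g_n(x)-h^2\gamma(x)$ has mean $o(h^2)+O\{h(nh^p)^{-1}\}=o(r_n)$ and variance $O\{h^2(nh^p)^{-1}\}=o(r_n^2)$. ∎

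**LEMMA 2.** *Let $\phi\ge0$ be measurable, vanish outside $A^\varepsilon$ and satisfy $\int\phi^2f<\infty$. Put*

$$
\beta_1(\phi)=\frac{2\kappa}{\alpha_1}\int\phi^2f^2v^2,\qquad \beta_2(\phi)=\frac4{\alpha_2}\int\phi f\gamma^2v^2,
$$

*and $\theta_n=n^{-2}h^{-p}\alpha_1/s_n^2\in(0,1)$. Then*

$$
V_n(\phi)=\theta_n\beta_1(\phi)+(1-\theta_n)\beta_2(\phi)+o_p(1).
$$

**PROOF.** Writing $a_{ij}^2$ as a double integral in $(x,y)$ and substituting $y=x+hu$, we find that

$$
n^{-2}h^p\sum_{i,j}a_{ij}^2\phi_i\phi_j=\iint R_n^2(x,u)\,v_n(x)v_n(x+hu)\,dx\,du, \tag{3.4}
$$

where

$$
R_n(x,u)=n^{-1}h^p\sum_i\phi_iK_i(x)K_i(x+hu).
$$

This is a kernel estimator of $R(x,u)=(\phi f)(x)\rho(u)$. Being an average of independent terms, it satisfies

$$
\iint\operatorname{var}R_n(x,u)\,dx\,du\le(nh^p)^{-1}\|K\|_2^4\int\phi^2f\to0,
$$

where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Its mean is $\int(\phi f)(x-hz)K(z)K(z+u)\,dz$. Since $\phi f\in L^2$, Minkowski's inequality and continuity of translation in $L^2$ give

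$$
\|ER_n-R\|_2\le\|K\|_2\int K(z)\,\|(\phi f)(\cdot-hz)-\phi f\|_2\,dz\to0.
$$

Hence $\|R_n-R\|_2\to0$, and so $\iint|R_n^2-R^2|\to0$, in probability. By (2.2) and then (3.1), the right side of (3.4) equals

$$
\iint R^2(x,u)\,v(x)v(x+hu)\,dx\,du+o_p(1)=\kappa\int\phi^2f^2v^2+o_p(1).
$$

The terms with $i=j$ contribute at most $Cn^{-2}h^{-p}\sum_i\phi_i^2=o_p(1)$ to the left side. Thus the first part of $V_n(\phi)$ is $\theta_n\beta_1(\phi)+o_p(1)$.

For the second part, put $\psi=\gamma v$. Then

$$
b_i-h^2\psi(X_i)=\int_AK_i\,(g_n-h^2\gamma)v_n+h^2\int_AK_i\,\gamma\,(v_n-v)+h^2\int K(z)\{\psi(X_i+hz)-\psi(X_i)\}\,dz.
$$

As $K_i$ and $K$ are densities, Jensen's inequality shows that

$$
\begin{aligned}
E[\phi_i\{b_i-h^2\psi(X_i)\}^2]\le{}&CE\Big\{\phi_i\int_AK_i\,(g_n-h^2\gamma)^2\Big\}+Ch^4E(\phi_i\delta_n^2)\\
&+Ch^4\iint K(z)(\phi f)(x)\,|\psi(x+hz)-\psi(x)|\,dx\,dz.
\end{aligned}
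$$

Each term is $o(r_n^2)$, uniformly in $i$. For the first, condition on $X_i$ and use Lemma 1. For the second, use the Cauchy–Schwarz inequality and $E\delta_n^4\to0$. For the third, use (3.1). The triangle inequality now gives

$$
\Big(n^{-1}\sum_i\phi_ib_i^2\Big)^{1/2}=h^2\Big\{n^{-1}\sum_i\phi_i\psi^2(X_i)\Big\}^{1/2}+o_p(r_n).
$$

Squaring, and using the weak law of large numbers and $h^2=O(r_n)$, we obtain

$$
n^{-1}\sum_i\phi_ib_i^2=h^4\int\phi f\psi^2+o_p(r_n^2).
$$

So the second part of $V_n(\phi)$ is $(1-\theta_n)\beta_2(\phi)+o_p(1)$. ∎

*Step 2: Fourth moments.* For a random variable $Z$, write $\|Z\|_4=(EZ^4)^{1/4}$.

**LEMMA 3** (Bonami's inequality). *Let $Z_1,\dots,Z_n$ be independent, with zero means and finite fourth moments. If $Q=\sum_Sc_S\prod_{i\in S}Z_i$, where $S$ ranges over the subsets of $\{1,\dots,n\}$ and the $c_S$ are real constants, then*

$$
\|Q\|_4^2\le\sum_Sc_S^2\prod_{i\in S}\big(4\|Z_i\|_4^2\big).
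$$

**PROOF.** The case $n=0$ is trivial. Otherwise write $Q=U+Z_nW$, where $U$ and $W$ are polynomials of the same kind in $Z_1,\dots,Z_{n-1}$. Put $u=\|U\|_4$ and $w=\|Z_nW\|_4=\|Z_n\|_4\|W\|_4$. Since $E(U^3Z_nW)=0$, Hölder's inequality and the bound $4uw^3\le2u^2w^2+2w^4$ give

$$
EQ^4\le u^4+6u^2w^2+4uw^3+w^4\le(u^2+4w^2)^2.
$$

Thus $\|Q\|_4^2\le\|U\|_4^2+4\|Z_n\|_4^2\|W\|_4^2$, and the lemma follows by induction. ∎

Let $\tau=4\mu_4^{1/2}$. Applied conditionally, Lemma 3 provides the companion to (3.3):

$$
\{E'T_n^4(B)\}^{1/2}\le V_n(\tau1_B). \tag{3.5}
$$

Condition (2.1) says exactly that $\int\tau^2f<\infty$, so Lemma 2 applies to the right sides of both (3.3) and (3.5).

*Step 3: The partition.* The set function $\nu(B)=\beta_1(\tau1_B)+\beta_2(\tau1_B)$ is a finite measure with a Lebesgue density. Fix an integer $m$, and cut $\mathbb R^p$ by parallel hyperplanes into slabs $B_1,\dots,B_m$ of equal $\nu$-measure. The variables $T_{nl}=T_n(B_l)$ involve disjoint sets of the $e_i$, and so are conditionally independent.

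Both $\beta_1(\sigma^21_B)$ and $\beta_2(\sigma^21_B)$ are additive in $B$, and equal 1 when $B=\mathbb R^p$. By (3.3) and Lemma 2,

$$
E'T_n^2(\mathbb R^p)=1+o_p(1),\qquad \sum_{l=1}^mE'T_{nl}^2=1+o_p(1). \tag{3.6}
$$

Now $\sum_lT_{nl}$ is obtained from $T_n(\mathbb R^p)$ by deleting some of its orthogonal terms. Therefore

$$
E'\Big\{T_n(\mathbb R^p)-\sum_lT_{nl}\Big\}^2=E'T_n^2(\mathbb R^p)-\sum_lE'T_{nl}^2=o_p(1). \tag{3.7}
$$

Lemma 2 also gives $V_n(\tau1_{B_l})\le\nu(\mathbb R^p)/m+o_p(1)$, and so by (3.5),

$$
\sum_lE'|T_{nl}|^3\le\sum_lV_n(\tau1_{B_l})^{3/2}\le\nu(\mathbb R^p)^{3/2}m^{-1/2}+o_p(1). \tag{3.8}
$$

We finish with Lyapunov's argument. If $Z$ has zero mean, then

$$
|E\exp(\mathrm itZ)-\exp(-\tfrac12t^2EZ^2)|\le|t|^3E|Z|^3,
$$

as one sees by expanding to second order the characteristic functions of $Z$ and of a centered normal variable with the same variance. Apply this conditionally to each $T_{nl}$, and multiply the characteristic functions. In view of (3.2) and (3.6)–(3.8), for each real $t$,

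$$
\begin{aligned}
D_n(t)&\equiv|E'\exp(\mathrm itN_n)-\exp(-\tfrac12t^2)|\\
&\le|t|\,E'\Big|N_n-\sum_lT_{nl}\Big|+|t|^3\sum_lE'|T_{nl}|^3+\tfrac12t^2\Big|\sum_lE'T_{nl}^2-1\Big|\\
&\le|t|^3\nu(\mathbb R^p)^{3/2}m^{-1/2}+o_p(1).
\end{aligned}
$$

Since $m$ is arbitrary and $D_n(t)\le2$, it follows that $ED_n(t)\to0$.

Suppose that the supremum in (2.4) exceeded some $\eta>0$ along a subsequence. On that subsequence $P(H_n)\ge\eta$, and so

$$
|E\{\exp(\mathrm itN_n)\mid H_n\}-\exp(-\tfrac12t^2)|\le\eta^{-1}ED_n(t)\to0.
$$

By the continuity theorem $P(N_n\le x\mid H_n)\to\Phi(x)$, uniformly in $x$ because $\Phi$ is continuous. This contradiction proves Theorem 1. ∎

In the remaining proofs, $M_1$ and $M_2$ denote the first two terms on the right of (2.3), with $v$ in place of $v_n$. Since $M_1$ is a sum of $n$ independent terms bounded by $Cn^{-2}h^{-p}$,

$$
\operatorname{var}M_1\le Cn^{-3}h^{-2p}=o(s_n^2). \tag{3.9}
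$$

**PROOF OF THEOREM 2.** By Theorem 1, $I_n=\{1+o_p(1)\}(M_1+M_2)+O_p(s_n)$, and $s_n\le Ch^{p/2}r_n^2=o(r_n^2)$. By (3.1),

$$
nh^pEM_1=\iint(\sigma^2f)(x)K^2(z)v(x+hz)\,dx\,dz\to\int\sigma^2fv\cdot\int K^2,
$$

while $M_1-EM_1=o_p(r_n^2)$ by (3.9). Lemma 1 shows that $E\int_A(g_n-h^2\gamma)^2v=o(r_n^2)$, and the triangle inequality then gives $M_2=h^4\int\gamma^2v+o_p(r_n^2)$. ∎

**PROOF OF THEOREM 3.** Here $E'I_n=M_1+M_2$, so by Theorem 1 and (3.9) we need only show that $\operatorname{var}M_2=o(s_n^2)$. We use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1): if $G,G_1,\dots,G_n$ are square integrable functions of independent variables $X_1,\dots,X_n$, and $G_i$ does not involve $X_i$, then $\operatorname{var}G\le\sum_iE(G-G_i)^2$.

Take $G=M_2$ and $G_i=\int_A(g_n-\xi_i/n)^2v$, which are bounded for each $n$. From $|\xi_i|\le ChK_i\le Ch^{1-p}$, Jensen's inequality and Lemma 1,

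$$
\begin{aligned}
E(G-G_i)^2&=n^{-2}E\Big\{\int_A\xi_i\,(2g_n-\xi_i/n)\,v\Big\}^2\\
&\le Cn^{-2}h^2E\int_AK_i\,(g_n^2+\xi_i^2/n^2)\le Cn^{-2}h^2r_n^2.
\end{aligned}
$$

Hence $\operatorname{var}M_2\le Ch^2s_n^2=o(s_n^2)$. ∎
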